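\documentclass[12pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}

\title[Smoothness and the last error]{On the smoothness needed to control \\ the last error of a function of averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $N_\eps$ be the last sample size at which a plug-in estimator misses its target by more than $\eps$. Gr\o nneberg and Hjort found the limit law of $\eps^2N_\eps$ for Hadamard-differentiable functionals. We determine how far differentiability can be relaxed for estimators $\phi(\bar X_n)$, when the observations are i.i.d.\ in $\R^d$ with bounded support and a bounded density. If such an estimator is asymptotically linear, the limit law holds if and only if certain Wiener-type sums of capacities tend to zero. For real-valued $\phi$, a locally square-integrable weak gradient suffices at almost every mean, and for $d\geq3$ no weaker moment condition on the gradient does. If the gradient is locally in $L^p$ with $1<p<2$, then at almost every mean the estimator is still asymptotically normal, and $N_\eps=o_P(\eps^{-p/(p-1)})$. For $d\geq2$ we construct continuous functions which attain this exponent. We also show that for $\sqrt n$-consistent real functionals which are $1$-Lipschitz in total variation, the worst possible last error is asymptotic to $\frac12\eps^{-2}\log\eps^{-1}$.
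\end{abstract}

\maketitle

\section{Introduction and summary}

Let $X_1,X_2,\ldots$ be independent observations from a distribution $P$, and regard the empirical distribution $P_n$ as an element of $l^\infty(\mathcal F)$ for a class of functions $\mathcal F$. For a functional $\phi$ with values in a normed space, the last error of the plug-in estimator is
\[
N_\eps=\sup\{n:\|\phi(P_n)-\phi(P)\|>\eps\},\qquad \sup\emptyset=0.
\]
\citet{gh} prove that if $\mathcal F$ is a bounded Donsker class and $\phi$ is Hadamard-differentiable at $P$ with differential $\dot\phi$, then
\begin{equation}\label{eq:law}
\eps^2N_\eps\xrightarrow[\eps\to0]{d}\ \sup_{0\leq s\leq1}\|\dot\phi\,\mathbb B_s\|^2 ,
\end{equation}
where $\mathbb B$ is the Kiefer--M\"uller process. From this they obtain confidence sets of radius $\eps$ which hold simultaneously for all $n\geq\lambda/\eps^2$.

The limit in \eqref{eq:law} makes sense for every asymptotically linear estimator, and one may hope that asymptotic linearity is all that is needed. The known proofs ask for more. If $R_n$ is the remainder in the linear expansion, they use $\sqrt m\sup_{n\geq m}\|R_n\|=o_P(1)$, whereas asymptotic normality uses only $\sqrt n\|R_n\|=o_P(1)$. This difference is pointed out by \citet[Section 2]{hf}. We ask what \eqref{eq:law} really demands of $\phi$, and how late the last error can come when the demand is not met.

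We answer the first question when $\mathcal F$ consists of the $d$ coordinate maps of $\R^d$ and $P$ has bounded support and a bounded density. The estimator is then $\phi(\bar X_n)$, its target is $\phi(\theta)$ with $\theta=\E X_1$, and Hadamard-differentiability is ordinary differentiability at $\theta$. Around time $m$, the average lies at a distance of order $m^{-1/2}$ from $\theta$ and moves in steps of order $1/m$. Whether a single average falls in a set is decided by the volume of the set. Whether the whole sequence does so is decided by a capacity, blurred at the scale of one step. For a bounded Borel set $A$ and $0<\delta\leq1$, put
\begin{equation}\label{eq:cap}
\capa_\delta(A)=\inf_{u\in W^{1,2}(\R^d)}\Big\{\int(u^2+|\nabla u|^2)+\delta^{-2}\int_A(1-u)^2\Big\}.
\end{equation}
With $D$ the closed unit ball, define for Borel sets $E\subseteq\R^d$
\[
c_k(E)=\capa_{2^{-k}}(D\cap2^kE),\qquad \CC_j(E)=\sum_{k\geq j}c_k(E).
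\]
Theorem \ref{thm:criterion} says that an asymptotically linear estimator $\phi(\bar X_n)$ obeys \eqref{eq:law} if and only if, for every $\eta>0$,
\begin{equation}\label{eq:wiener}
\lim_{j\to\infty}\CC_j\big(\{x:\|\phi(\theta+x)-\phi(\theta)\|>\|\dot\phi x\|+\eta2^{-j}\}\big)=0 .
\end{equation}
The distribution enters this condition only through its mean. For a differentiable $\phi$, every term of the sum is zero once $j$ is large.

Section \ref{sec:sobolev} applies the criterion to real functions in the Sobolev classes $W^{1,p}_{\rm loc}$, at almost every mean. For $p=2$ the law \eqref{eq:law} holds, although $\phi$ may fail to be differentiable at almost every point. For $1<p<2$ the estimator is still asymptotically normal at rate $\sqrt n$, but in dimension $d\geq2$ the worst last error is
\[
N_\eps=\eps^{-p/(p-1)+o_P(1)} .
\]
Every exponent greater than $2$ therefore occurs for some continuous, asymptotically normal function of bounded averages. For these estimators the sequential confidence sets above have coverage tending to zero, whatever the constant $\lambda$. For $d\geq3$ the threshold is exact in a finer sense: for nondecreasing $\Psi$, local integrability of $\Psi(|\nabla\phi|)$ guarantees \eqref{eq:law} if and only if $\liminf_{t\to\infty}\Psi(t)/t^2>0$.

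The study of $N_\eps$ goes back to \citet{bahadur} and \citet{rsw}. \citet{stute} treats M-estimators, and \citet{hf} treat continuously differentiable functions of averages and locally Lipschitz differentiable functionals. These papers and \citet{gh} give sufficient conditions. We know of no earlier necessary condition on $\phi$. The exponent $p/(p-1)$ is known for the plain mean of $p$-stable observations \citep{stable}. There it comes from heavy tails, while here it comes from the functional.

Our tools are borrowed from potential theory. Condition \eqref{eq:wiener} is modelled on Wiener's test, which \citet{im} carried over to random walks. The quantity \eqref{eq:cap} is a version of the scattering length of the potential $\delta^{-2}1_A$ \citep{kac}. \citet{bpp} estimate the hitting probabilities of a Markov chain by a capacity built from its own Martin kernel. For the chain $(n,\bar X_n)$, such a capacity lives in space-time and depends on $P$, and the point of our Theorem \ref{thm:hit} is that a spatial capacity free of $P$ will do. Its lower bound uses the second moment method, as in their paper. Its upper bound uses the forward and backward martingales of \citet{lz}; see \citet{wu} for non-reversible processes. Our examples place small bumps on a lattice, at the critical density familiar from \citet{rt}.

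Section \ref{sec:further} gives a test for strong consistency, and then turns to functionals of the whole empirical distribution. There even a bounded influence of each observation, together with asymptotic linearity, does not secure \eqref{eq:law}. We find the exact size of the possible loss.

\section{Limit Theorems}\label{sec:limit}

Write $\xi_i=X_i-\theta$, $S_n=\xi_1+\dots+\xi_n$ and $Y_n=S_n/n$. The following assumptions are used.
\begin{enumerate}
\item\label{a:obs} (\emph{Observations}) The $X_i$ are i.i.d.\ in $\R^d$ with mean $\theta$ and covariance matrix $\Sigma$. For some $K\geq1$ we have $|\xi_i|\leq K$, and $\xi_i$ has a Lebesgue density bounded by $K$.
\item\label{a:fun} (\emph{The functional}) The map $\phi$ and the linear map $\dot\phi$ take $\R^d$ into a normed space, for instance $l^\infty(\mathcal E)$. The functions
\begin{gather*}
\Delta(x)=\|\phi(\theta+x)-\phi(\theta)\|,\qquad q(x)=\|\dot\phi x\|,\\
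R(x)=\|\phi(\theta+x)-\phi(\theta)-\dot\phi x\|
\end{gather*}
are Borel measurable.
\item\label{a:lin} (\emph{Asymptotic linearity}) $\sqrt n\,R(Y_n)\to0$ in probability.
\end{enumerate}
In this setting $\mathbb B$ is a Brownian motion with covariance $\Sigma$. We use two classical limit theorems. The density of $S_n/\sqrt n$ converges uniformly to the $N(0,\Sigma)$ density \citep[Theorem 19.1]{br}. Furthermore,
\begin{equation}\label{eq:inv}
\frac{S_{[mt]}}{\sqrt m\,(1+t)}\ \xrightarrow[m\to\infty]{d}\ \frac{\mathbb B_t}{1+t}\quad\text{in the supremum norm on }[0,\infty);
\end{equation}
see \citet{muller} and \citet[Section 2]{hf}.

The letters $c$ and $C$ denote positive constants which may change from line to line. Let $\chi$ be the characteristic function of $\xi_1$. With constants depending only on $d$ and $K$,
\begin{equation}\label{eq:chi}
|1-\chi(t)|\leq C\min(|t|^2,1),\qquad 1-|\chi(t)|^2\geq c\min(|t|^2,1).
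\end{equation}
The first bound is Taylor's formula. For the second, write $1-|\chi(t)|^2=\E[1-\cos(|t|V)]$, where $V$ is the projection of $\xi_1-\xi_2$ on the direction of $t$. This variable lies in $[-2K,2K]$ and has density at most $C$. The points $y$ of that interval with $1-\cos(|t|y)<a\min(|t|^2,1)$ form a set of length at most $C\sqrt a$, and a small $a$ gives the bound. Since $\int|\chi|^2\leq C$, Fourier inversion and \eqref{eq:chi} also show that the densities of $S_n/\sqrt n$ are bounded by a constant depending only on $d$ and $K$.

The capacity \eqref{eq:cap} is monotone and translation invariant. Replacing $u$ by $u(\cdot/L)$ gives
\begin{equation}\label{eq:scale}
\capa_{\delta/L}(LA)\leq L^{d+2}\capa_\delta(A),\qquad L\geq1 .
\end{equation}

Two lemmas deal with a single block of sample sizes $m\leq n\leq4m$. In both we put $\delta=m^{-1/2}$ and $U_n=\delta S_n$. For a function $u$ we write $u_n(z)=u(mz/n)$, so that $u(\sqrt m\,Y_n)=u_n(U_n)$. The operator $Tg(z)=\E g(z+\delta\xi_1)$ has Fourier multiplier $\kappa(\omega)=\chi(\delta\omega)$. Its adjoint $T^*g(z)=\E g(z-\delta\xi_1)$ has multiplier $\bar\kappa$. The Fourier transform is taken to be unitary.

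\begin{lemma}\label{lem:upper}
Under assumption \ref{a:obs} there is a $C$, depending only on $d$ and $K$, such that for all $m\geq1$, $L\geq1$ and Borel sets $A\subseteq LD$,
\[
P(\sqrt m\,Y_n\in A\text{ for some }m\leq n\leq4m)\leq CL^2\capa_\delta(A).
\]
\end{lemma}

\begin{proof}
Multiplying $u$ by a $1$-Lipschitz cutoff which equals one on $LD$ increases the expression in \eqref{eq:cap} by a factor of at most $3$. That expression is continuous on $W^{1,2}$. It is therefore enough to bound the probability by $CL^2$ times its value at a smooth $u$ supported in $3LD$.

Let $\mathbb M$ be the $\sigma$-finite law of the walk $(U_m,\ldots,U_{4m})$ when $U_m$ is given Lebesgue measure. The true law is at most $C\mathbb M$. Under $\mathbb M$, every $U_n$ is distributed according to Lebesgue measure, and the reversed sequence is a random walk with steps $-\delta\xi_i$ started from Lebesgue measure.

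If $\sqrt m\,Y_n\in A$, then either $\sqrt m\,Y_n\in A\cap\{u<1/2\}$ or $u_n(U_n)\geq1/2$. Summed over $n$, the $\mathbb M$-measure of the first alternative is at most
\[
(3m+1)4^d\,|A\cap\{u<1/2\}|\leq C\delta^{-2}\int_A(1-u)^2 .
\]
By Chebyshev's inequality, it remains to prove that
\begin{equation}\label{eq:max}
\Big\|\max_{m\leq n\leq4m}|u_n(U_n)|\Big\|_{L^2(\mathbb M)}\leq\|u\|_2+CL\|\nabla u\|_2 .
\end{equation}
Write
\[
u_n(U_n)=u(U_m)+\sum_{i=m}^{n-1}(u_{i+1}-u_i)(U_{i+1})+\sum_{i=m}^{n-1}[u_i(U_{i+1})-u_i(U_i)].
\]
The derivative of $u(\lambda z)$ in $\lambda\in[1/4,1]$ is $z\cdot\nabla u(\lambda z)$, which has $L^2$-norm at most $CL\|\nabla u\|_2$. Hence $\|u_{i+1}-u_i\|_2\leq CL\|\nabla u\|_2/m$, and the triangle inequality takes care of the first sum.

For the second sum, define $g_i,h_i\in L^2$ by
\[
\hat g_i=\frac{1-\bar\kappa}{1-|\kappa|^2}\,\hat u_i,\qquad \hat h_i=\frac{1-\kappa}{1-|\kappa|^2}\,\hat u_i .
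\]
Both multipliers are bounded by $C$, by \eqref{eq:chi}. They are chosen so that $g_i+T^*h_i=u_i=Tg_i+h_i$. Thus, $\mathbb M$-almost everywhere,
\[
u_i(U_{i+1})-u_i(U_i)=[g_i(U_{i+1})-Tg_i(U_i)]-[h_i(U_i)-T^*h_i(U_{i+1})].
\]
The first brackets are martingale differences for the walk, and the second are martingale differences for the reversed walk. The squared $L^2(\mathbb M)$-norm of the first bracket is
\[
\|g_i\|_2^2-\|Tg_i\|_2^2=\int(1-|\kappa|^2)|\hat g_i|^2\leq C\delta^2\int|\omega|^2|\hat u_i|^2\leq C\|\nabla u\|_2^2/m ,
\]
and the same bound holds for the second. Apply Doob's inequality to each of the two martingales for a fixed starting point, and integrate over that point. A partial sum of the second brackets is a difference of two values of the reversed martingale. As there are $3m$ terms, the maximum of the second sum has norm at most $C\|\nabla u\|_2$. This proves \eqref{eq:max}.
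\end{proof}

\begin{lemma}\label{lem:lower}
Under assumption \ref{a:obs}, for each $L\geq1$ there are $b_L>0$ and $m_L$ such that for $m\geq m_L$, $|s|\leq L\sqrt m$ and Borel sets $A\subseteq D$,
\[
P(\sqrt m\,Y_n\in A\text{ for some }2m\leq n<4m\mid S_m=s)\geq b_L\capa_\delta(A).
\]
\end{lemma}

\begin{proof}
We may assume that $\Gamma=\capa_\delta(A)$ is positive. The expression in \eqref{eq:cap} is strictly convex and coercive, so it has a unique minimizer $u$, and truncation shows that $0\leq u\leq1$. Put $f=\delta^{-2}(1-u)1_A\geq0$. The Euler equation is $(1+|\omega|^2)\hat u=\hat f$. The two terms of \eqref{eq:cap} are therefore $\int fu$ and $\int f(1-u)=\delta^2\int f^2$, so that
\begin{equation}\label{eq:dual}
\Gamma=\int f=\int\Big(\frac1{1+|\omega|^2}+\delta^2\Big)|\hat f(\omega)|^2\,d\omega .
\end{equation}

Condition on $S_m=s$, and let $V=m^{-1}\sum_{2m\leq n<4m}f_n(U_n)$. For these $n$ the density of $U_n$ is at most $C$. By the local limit theorem it is, for large $m$, at least a constant $b'_L>0$ on $4D$, which contains the support of $f_n$. Hence $\E V\geq b'_L\Gamma$, while
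\begin{align*}
\E V^2&\leq\frac C{m^2}\sum_{n\leq n'}\int f_n\,T^{n'-n}f_{n'}
\leq\frac C{m^2}\sum_{n\leq n'}\int|\kappa|^{n'-n}\big(|\hat f_n|^2+|\hat f_{n'}|^2\big)\\
&\leq\frac Cm\sum_n\int\min\Big\{1,\frac1{m(1-|\kappa|)}\Big\}|\hat f_n|^2 .
\end{align*}
By \eqref{eq:chi}, the minimum is at most $C\{(1+|\omega|^2)^{-1}+\delta^2\}$. Each $f_n$ is a dilation of $f$ by a factor between $2$ and $4$, so \eqref{eq:dual} gives $\E V^2\leq C\Gamma$. Thus $P(V>0)\geq(\E V)^2/\E V^2\geq b_L\Gamma$, and $V>0$ requires a visit to $A$.
\end{proof}

\begin{theorem}\label{thm:hit}
Let $H_j(E)=P(Y_n\in E\text{ for some }n\geq4^j)$. Under assumption \ref{a:obs} there are $c$, $C$ and $j_0$, depending only on $P$, such that for all $j\geq j_0$ and Borel sets $E\subseteq2^{-j}D$,
\[
c\min\{1,\CC_j(E)\}\leq H_j(E)\leq C\,\CC_j(E).
\]
Moreover, $H_j(E)\to1$ along any sequence of such pairs $(j,E)$ for which $j\to\infty$ and $\CC_j(E)\to\infty$.
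\end{theorem}

\begin{proof}
Write $H=H_j(E)$, fix $L\geq1$, and let $k\geq j$. With probability at least $1-H-K^2/L^2$, there is no visit to $E$ during $[4^j,4^k)$ and $|S_{4^k}|\leq L2^k$. Given this event, Lemma \ref{lem:lower} bounds from below the probability that the first visit falls in $[4^k,4^{k+1})$. Summing over $k$, we find
\[
H\geq b_L\,(1-H-K^2/L^2)_+\,\CC_j(E)\qquad\text{when }4^j\geq m_L,
\]
with the convention $0\cdot\infty=0$. Taking $L=2K$ proves the lower bound. If $j$ and $\CC_j(E)$ tend to infinity, we get $\limsup(1-H)\leq K^2/L^2$ for every $L$, which is the last assertion.

For the upper bound, consider the block $m\leq n\leq4m$ with $m=4^k$. By Lemma \ref{lem:upper}, the set $E\cap2^{-k}D$ is visited in this block with probability at most $Cc_k(E)$. The rest of $E$ is covered by the sets
\[
E_{l,v}=\{x\in E:|x|\leq2^{-l},\ v\cdot x\geq\rho\},\qquad\rho=2^{-l-1}/\sqrt d,
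\]
where $j\leq l<k$ and $v$ is one of the $2d$ signed coordinate vectors.

Fix $l$ and $v$, and put $L=2^{k-l}$ and $\lambda=\rho v/K^2$. Let $P_\lambda$ be the law under which the density of each $\xi_i$ is multiplied by $e^{\lambda\cdot\xi_i}/\E e^{\lambda\cdot\xi_i}$. Hoeffding's bound gives $1\leq\E e^{\lambda\cdot\xi_1}\leq e^{K^2|\lambda|^2/2}$. When $Y_n\in E_{l,v}$ and $n\geq m$, the likelihood ratio of $P$ to $P_\lambda$ for the first $n$ observations is therefore
\[
e^{-\lambda\cdot S_n}(\E e^{\lambda\cdot\xi_1})^n\leq e^{-n\rho^2/(2K^2)}\leq e^{-cL^2}.
\]
Every tilted covariance matrix has norm at most $K^2$, so the mean $\mu$ of $\xi_1$ under $P_\lambda$ satisfies $|\mu|\leq K^2|\lambda|\leq2^{-l}$. Under $P_\lambda$, the variables $\xi_i-\mu$ obey the bounds of assumption \ref{a:obs} with $3K$ in place of $K$. Apply Lemma \ref{lem:upper} to them and to the set $2^k(E_{l,v}-\mu)\subseteq2LD$. By \eqref{eq:scale}, the $P_\lambda$-probability of a visit to $E_{l,v}$ in the block is at most $CL^{d+4}c_l(E)$. Splitting according to the time of the first such visit, we see that its $P$-probability is at most
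\[
CL^{d+4}e^{-cL^2}c_l(E).
\]
For fixed $l$, these bounds sum over $k>l$ and $v$ to at most $Cc_l(E)$. Summation over $l\geq j$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $w\geq0$ be a Borel function and let $\gamma\geq0$. Under assumption \ref{a:obs}, $m^\gamma\sup_{n\geq m}w(Y_n)\to0$ in probability if and only if
\[
\lim_{j\to\infty}\CC_j(\{w>\eta4^{-\gamma j}\})=0\qquad\text{for every }\eta>0 .
\]
\end{corollary}

\begin{proof}
Since $\CC_j(E)=\CC_j(E\cap2^{-j}D)$, necessity follows from the lower bound of Theorem \ref{thm:hit}. For sufficiency, fix $i$ and choose $j$ with $4^{j+i}\leq m<4^{j+i+1}$. Doob's inequality for the reversed martingale $Y_n$ gives $P(\sup_{n\geq m}|Y_n|>2^{-j})\leq K^24^{-i}$. Hence, for large $m$,
\[
P\Big(m^\gamma\sup_{n\geq m}w(Y_n)>\eta\Big)\leq K^24^{-i}+C\,\CC_j(\{w>\eta4^{-\gamma(i+1)}4^{-\gamma j}\}).
\]
Let $m\to\infty$ and then $i\to\infty$.
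\end{proof}

\begin{theorem}\label{thm:criterion}
Under assumptions \ref{a:obs}--\ref{a:lin}, the limit law \eqref{eq:law} holds if and only if \eqref{eq:wiener} holds for every $\eta>0$.
\end{theorem}

\begin{proof}
Put $w=(\Delta-q)_+$ and
\[
M_m=\sqrt m\sup_{n\geq m}\Delta(Y_n),\qquad M_m^0=\sqrt m\sup_{n\geq m}q(Y_n).
\]
By \eqref{eq:inv} and time inversion, $M_m^0$ converges in law to $M=\sup_{s\leq1}q(\mathbb B_s)$. Since $\{N_\eps\geq m\}=\{M_m>\eps\sqrt m\}$, the law \eqref{eq:law} is equivalent to $M_m\to_dM$. In view of Corollary \ref{cor:rate}, we must show that this is equivalent to
\begin{equation}\label{eq:onesided}
\sqrt m\sup_{n\geq m}w(Y_n)\to0\quad\text{in probability.}
\end{equation}

Let $\eta,\beta>0$. The process $\mathbb B_t/t$ is continuous on $[1,\infty)$ and vanishes at infinity. By \eqref{eq:inv} there are thus points $1=t_0<\dots<t_I$ with the following property. Put $m_i=[mt_i]$ and $m_{I+1}=\infty$, and let $O_m$ be the event that $\sqrt m\,q(Y_n)$ oscillates by more than $\eta$ on one of the ranges $m_i\leq n<m_{i+1}$. Then $\limsup_mP(O_m)\leq\beta$. Outside $O_m$, assumption \ref{a:lin} gives
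\[
M_m\geq\sqrt m\max_{i\leq I}\Delta(Y_{m_i})\geq M_m^0-\eta-o_P(1).
\]
It follows that $(M_m^0-M_m)_+\to0$ in probability. Since $\Delta\leq q+w$, condition \eqref{eq:onesided} implies $M_m\to_dM$.

Conversely, suppose that $M_m\to_dM$. The bounded variable $\arctan M_m-\arctan M_m^0$ has mean tending to zero, and its negative part tends to zero in probability. It therefore tends to zero in $L^1$. As $M_m^0$ is tight,
\begin{equation}\label{eq:close}
M_m-M_m^0\to0\quad\text{in probability.}
\end{equation}
Let $\tau$ be the first $n\geq m$ with $\sqrt m\,w(Y_n)>2\eta$. Let $G$ be the event that $\tau<\infty$ and
\[
q(S_{\tau+r}-S_\tau)\leq\eta(m+r)/\sqrt m\qquad\text{for all }r\geq0 .
\]
By the strong Markov property, $P(G)=\pi_mP(\tau<\infty)$, where by \eqref{eq:inv}
\[
\liminf_m\pi_m\geq\pi:=P\Big(\sup_{t\geq0}\frac{q(\mathbb B_t)}{1+t}<\eta\Big).
\]
The process $\mathbb B_t/(1+t)$ is a time-changed Brownian bridge, so $\pi>0$.

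On $G$ we have $q(Y_n)\leq q(Y_\tau)+\eta/\sqrt m$ for all $n\geq\tau$. Choose $i$ with $m_i\leq\tau<m_{i+1}$. Outside $O_m$, the same inequality holds for $m_i\leq n<\tau$. Hence, on $G\setminus O_m$,
\[
\sup_{n\geq m_i}q(Y_n)\leq q(Y_\tau)+\eta/\sqrt m<\Delta(Y_\tau)-\eta/\sqrt m ,
\]
which gives $M_{m_i}-M_{m_i}^0>\eta$. There are only $I+1$ choices of $i$, so \eqref{eq:close} shows that $P(G\setminus O_m)\to0$. We conclude that $\pi\limsup_mP(\tau<\infty)\leq\beta$. Neither $\pi$ nor $\tau$ depends on $\beta$, and \eqref{eq:onesided} follows.
\end{proof}

\begin{remark}
Corollary \ref{cor:rate} with $w=R$ and $\gamma=1/2$ characterizes the remainder condition of \citet{hf} and \citet{gh}. The proof above shows that the limit law is equivalent to its one-sided version \eqref{eq:onesided}, which ignores remainders that move the estimator towards its target.
\end{remark}

\begin{remark}
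Some condition like the density assumption is needed. The capacities do not notice a change of $\phi$ on a null set away from $\theta$, whereas the averages of lattice observations never leave a countable set.
\end{remark}

\section{Functionals with a weak derivative}\label{sec:sobolev}

We say that a statement holds \emph{at almost every mean} if there is a Lebesgue null set, depending only on $\phi$, such that the statement holds for every $P$ which satisfies assumption \ref{a:obs} and has its mean outside that set. Throughout this section $1<p\leq2$ and $\gamma=1-1/p$.

\subsection{An upper bound for the last error}

The blurring in \eqref{eq:cap} allows the capacity to be bounded through a gradient which is not square-integrable.

\begin{lemma}\label{lem:sob}
If $v\in W^{1,p}(\R^d)$ has compact support, then
\[
\capa_\delta(\{|v|>1\})\leq C\delta^{p-2}\int(|v|^p+|\nabla v|^p).
\]
\end{lemma}

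\begin{proof}
Let $u_0=\min(|v|,1)$, and let $u$ be its convolution with a standard mollifier of radius $\delta$. Then $\|u\|_2^2\leq\|u_0\|_2^2\leq\|v\|_p^p$. Next, $|\nabla u|\leq C/\delta$ and $\|\nabla u\|_p\leq\|\nabla v\|_p$, so that $\|\nabla u\|_2^2\leq C\delta^{p-2}\|\nabla v\|_p^p$. Finally, as $|u_0-u|\leq1$,
\[
\int_{\{|v|>1\}}(1-u)^2\leq\int|u_0-u|^p\leq\delta^p\|\nabla v\|_p^p .
\]
Insert $u$ in \eqref{eq:cap}.
\end{proof}

\begin{theorem}\label{thm:sob}
Under assumptions \ref{a:obs} and \ref{a:fun}, suppose that $R$ belongs to $W^{1,p}$ near the origin and that
\begin{equation}\label{eq:energy}
a(\rho):=\rho^{-d}\int_{\rho D}\big(\rho^{-p}R^p+|\nabla R|^p\big)\to0\qquad\text{as }\rho\to0 .
\end{equation}
Then the estimator is asymptotically linear, and the following holds.
\begin{enumerate}
\item If $p=2$, the limit law \eqref{eq:law} is valid.
\item If $1<p<2$, then $\eps^{p/(p-1)}N_\eps\to0$ in probability.
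\end{enumerate}
For a real Borel function $\phi\in W^{1,p}_{\rm loc}(\R^d)$, these conclusions hold at almost every mean, with $\dot\phi x=\nabla\phi(\theta)\cdot x$.
\end{theorem}

\begin{proof}
The density of $\sqrt n\,Y_n$ is bounded, so for every $L$
\[
\E\big[(\sqrt n\,R(Y_n))^p;\ |Y_n|\leq L/\sqrt n\,\big]\leq CL^{d+p}a(L/\sqrt n)\to0 .
\]
This gives assumption \ref{a:lin}. Let $\zeta$ be a Lipschitz function equal to one on $D$ and zero outside $2D$. For large $k$, Lemma \ref{lem:sob} with $v(x)=\zeta(x)R(2^{-k}x)/t$ and $\delta=2^{-k}$ yields
\[
c_k(\{R>t\})\leq Ct^{-p}4^{-k(p-1)}a(2^{1-k}).
\]
Take $t=\eta4^{-\gamma j}$ and sum over $k\geq j$. Since $\gamma p=p-1>0$,
\[
\CC_j(\{R>\eta4^{-\gamma j}\})\leq C\eta^{-p}\sup_{k\geq j}a(2^{1-k})\to0 .
\]
For $p=2$ this implies \eqref{eq:wiener}. For $p<2$ we have $\gamma<1/2$, and Corollary \ref{cor:rate} together with $\Delta\leq q+R$ gives $m^\gamma\sup_{n\geq m}\Delta(Y_n)\to0$ in probability. Taking $m=\lceil y\eps^{-1/\gamma}\rceil$ shows that $P(N_\eps\geq y\eps^{-1/\gamma})\to0$ for each $y>0$.

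Now let $\phi\in W^{1,p}_{\rm loc}$ be real-valued. The first term of \eqref{eq:energy} tends to zero for almost every $\theta$; this is the $L^p$-differentiability theorem of \citet{cz}, see also \citet[Section 3.4]{ziemer}. The second term does so by Lebesgue's differentiation theorem, since $|\nabla R(x)|\leq|\nabla\phi(\theta+x)-\nabla\phi(\theta)|$.
\end{proof}

\subsection{Asymptotically normal estimators with late errors}

We now show that Theorem \ref{thm:sob} cannot be improved. Dimension one must be excluded, as a Sobolev function on the line has a version which is differentiable almost everywhere.

\begin{theorem}\label{thm:example}
In each of the following cases there is a continuous $\phi:\R^d\to\R$ with the stated properties, such that at almost every mean $\sqrt n\{\phi(\bar X_n)-\phi(\theta)\}$ has a nondegenerate centred normal limit.
\begin{enumerate}
\item Let $d\geq2$ and $1<p<2$. Then $\phi\in W^{1,p}_{\rm loc}$ and, at almost every mean,
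\[
P\big(N_\eps\geq(\eps\log^6\eps^{-1})^{-p/(p-1)}\big)\to1\qquad\text{as }\eps\to0 .
\]
\item Let $d\geq3$ and $1<p<2$, and let $b(\eps)>0$ tend to zero as $\eps\to0$. Then $\phi\in W^{1,p}_{\rm loc}$, and there are $\eps_i\to0$ such that, at almost every mean,
\[
P\big(N_{\eps_i}\geq b(\eps_i)\,\eps_i^{-p/(p-1)}\big)\to1 .
\]
\item Let $d\geq3$, and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\liminf_{t\to\infty}\Psi(t)/t^2=0$. Then $\phi\in W^{1,p}_{\rm loc}$ for all $1<p<2$, the function $\Psi(|\nabla\phi|)$ is locally integrable, and there are $\eps_i\to0$ such that $\eps_i^2N_{\eps_i}\to\infty$ in probability at almost every mean.
\end{enumerate}
\end{theorem}

The building blocks are sets of small volume and large capacity. For $k\geq1$, put $\ell_k=1$ if $d\geq3$ and $\ell_k=k^2$ if $d=2$, and define $s_k$ by $s_k^d=4^{-k(d-1)}/\ell_k$. Let
\[
\psi_k(x)=\min\big\{1,\ \big(2-4^k\dist(x,s_k\mathbb Z^d)\big)_+\big\}.
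\]
This function equals one on the set $F_k$ of points within $4^{-k}$ of the lattice. It vanishes outside the set $F_k'$ of points within $2\cdot4^{-k}$ of the lattice. In any fixed ball,
\begin{equation}\label{eq:size}
|F_k'|\leq C\ell_k4^{-k},\qquad|\nabla\psi_k|\leq4^k1_{F_k'},\qquad\|\nabla\psi_k\|_p\leq C\ell_k4^{\gamma k}.
\end{equation}

\begin{lemma}\label{lem:ice}
There is a $c>0$ such that $c_k(F_k-\theta)\geq c$ for all large $k$ and all $\theta$.
\end{lemma}

\begin{proof}
Put $\delta=2^{-k}$ and $\sigma=2^ks_k$. Then $\sigma^{-d}=\ell_k\delta^{2-d}$, so that $\sigma\to0$ and $\sigma/\delta\to\infty$. The set $D\cap2^k(F_k-\theta)$ contains at least $c\sigma^{-d}$ balls of radius $\delta$, and the concentric open balls of radius $\sigma/2$ are disjoint. Fix one of the centres. Let $D_r$ be the ball of radius $r$ around it, and let $\bar u_r$ be the average of $u\in W^{1,2}$ over $D_r$. Poincar\'e's inequality gives
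\[
|\bar u_r-\bar u_{2r}|\leq Cr^{1-d/2}\|\nabla u\|_{L^2(D_{2r})}.
\]
Choose $\rho=2^i\delta\in(\sigma/4,\sigma/2]$ and sum over $r=\delta,2\delta,\ldots,\rho/2$. The sum is geometric if $d\geq3$, and has at most $k$ terms if $d=2$. In both cases
\[
|\bar u_\delta-\bar u_\rho|^2\leq C\sigma^{-d}\int_{D_\rho}|\nabla u|^2 .
\]
By the Cauchy--Schwarz inequality we also have
\[
|1-\bar u_\delta|^2\leq C\sigma^{-d}\delta^{-2}\int_{D_\delta}(1-u)^2,\qquad\bar u_\rho^2\leq C\sigma^{-d}\int_{D_\rho}u^2 .
\]
One of the three left-hand sides is at least $1/9$. Each centre therefore contributes at least $c\sigma^d$ to \eqref{eq:cap}, and we add these contributions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
All three examples have the form
\begin{equation}\label{eq:phi}
\phi(x)=x_1+\sum_{k\geq1}h_k\psi_k(x),\qquad h_k\geq0,\qquad\sum_kh_k\ell_k4^{\gamma k}<\infty .
\end{equation}
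Such a function is continuous, and belongs to $W^{1,p}_{\rm loc}$ by \eqref{eq:size}. By Theorem \ref{thm:sob}, the estimator is asymptotically linear at almost every mean.

By \eqref{eq:size} and the Borel--Cantelli lemma, almost every $\theta$ lies in only finitely many $F_k'$. Hence the first partial derivative of $\phi$ agrees, at almost every point, with one of countably many finite sums $1-\sum_ka_k(x-z_k)_1/|x-z_k|$. Each of these is real-analytic off a finite set and tends to one along the second coordinate axis, so its zeros form a null set. Thus $\nabla\phi\neq0$ almost everywhere, and the normal limit is nondegenerate.

We next establish the following claim. Suppose that $j_i\to\infty$, $J_i\to\infty$ and $2^{j_i}\eps_i\to\infty$, and that for large $i$ we have $h_k\geq2\eps_i$ whenever $j_i\leq k\leq j_i+J_i$. Then, at almost every mean,
\begin{equation}\label{eq:late}
P(N_{\eps_i}\geq4^{j_i})\to1 .
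\end{equation}
Indeed, let $\theta$ lie in only finitely many $F_k'$. All but finitely many terms of \eqref{eq:phi} are then nonnegative functions vanishing at $\theta$, and the others are Lipschitz. So for all large $k$ and all $x$,
\begin{equation}\label{eq:bump}
\phi(\theta+x)-\phi(\theta)\geq h_k\psi_k(\theta+x)-C_\theta|x| .
\end{equation}
For large $i$, the error therefore exceeds $\eps_i$ on the set
\[
E_i=2^{-j_i}D\cap\bigcup_{j_i\leq k\leq j_i+J_i}(F_k-\theta).
\]
Lemma \ref{lem:ice} gives $\CC_{j_i}(E_i)\geq cJ_i$, and \eqref{eq:late} follows from Theorem \ref{thm:hit}.

For part (1), take $h_k=k^{-4}4^{-\gamma k}$. Since $\gamma<1/2$, the claim applies with $j_i=i$, $J_i=[\log_4i]$ and $\eps_i=i^{-5}4^{-\gamma i}$. If $\eps_{i+1}<\eps\leq\eps_i$, then $N_\eps\geq N_{\eps_i}$ and $i\leq C\log\eps^{-1}$. For small $\eps$ this gives
\[
4^{\gamma i}\geq\frac{c}{\eps\,i^5}\geq\frac1{\eps\log^6\eps^{-1}},
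\]
as required.

In the other two parts we choose $j_i$ with $j_{i+1}>j_i+i$ and take $J_i=i$. We put $h_k=2\eps_i$ for $j_i\leq k\leq j_i+i$, and $h_k=0$ for all other $k$.

For part (2), let $\eps_i=8^{-i}4^{-\gamma j_i}$, with $j_i$ so large that $2^{j_i}\eps_i\geq i$ and $b(\eps_i)\leq8^{-i/\gamma}$. The last sum in \eqref{eq:phi} is at most $\sum_i2(i+1)8^{-i}4^{\gamma i}<\infty$. Since $4^{j_i}=(8^i\eps_i)^{-1/\gamma}\geq b(\eps_i)\eps_i^{-1/\gamma}$, the assertion follows from \eqref{eq:late}.

For part (3), let $\eps_i=i2^{-j_i}$. The $i$th group of terms has gradient at most $g_i=3i4^i2^{j_i}$, and in a fixed ball its support has measure at most $C4^{-j_i}$. By the assumption on $\Psi$, there are arbitrarily large $t_i$ with
\[
\Psi(t_i)\leq2^{-i}(i4^i)^{-2}t_i^2 .
\]
Choose $t_i$ and $j_i$ successively so that in addition $4g_i\leq t_i<8g_i$. As $j_i\geq i(i-1)/2$, the last sum in \eqref{eq:phi} converges for every $\gamma<1/2$. At almost every point which lies in the support of the $i$th group and of no later group,
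\[
|\nabla\phi|\leq1+g_1+\dots+g_i\leq3g_i\leq t_i .
\]
The integral of $\Psi(|\nabla\phi|)$ over the ball is therefore at most
\[
C\Psi(1)+C\sum_i4^{-j_i}\Psi(t_i)\leq C\Psi(1)+C\sum_i2^{-i}<\infty .
\]
Finally, \eqref{eq:late} says that $P(\eps_i^2N_{\eps_i}\geq i^2)\to1$.
\end{proof}

If $\liminf_{t\to\infty}\Psi(t)/t^2>0$, then local integrability of $\Psi(|\nabla\phi|)$ places a weakly differentiable $\phi$ in $W^{1,2}_{\rm loc}$. Theorem \ref{thm:sob} and part (3) thus give the dichotomy stated in the introduction.

\begin{remark}
For $d\geq3$, the choice $h_k=k^{-4}2^{-k}$ in \eqref{eq:phi} gives a continuous function in $W^{1,2}_{\rm loc}$, so \eqref{eq:law} holds at almost every mean. But $h_k/s_k\to\infty$, and \eqref{eq:bump} at the lattice point nearest to $\theta$ shows that $\phi$ fails to be differentiable at almost every $\theta$. The hypothesis of Hadamard-differentiability may thus fail almost everywhere while its conclusion holds almost everywhere.
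\end{remark}

\section{Further results}\label{sec:further}

\subsection{Strong consistency without continuity}

Theorem \ref{thm:hit} also decides whether there is a last error at all.

\begin{corollary}
Under assumption \ref{a:obs}, and for any Borel set $E$, the probability that $\bar X_n\in\theta+E$ infinitely often is zero if $\sum_kc_k(E)<\infty$, and one otherwise. If assumption \ref{a:fun} also holds, then $\phi(\bar X_n)\to\phi(\theta)$ almost surely if and only if $\sum_kc_k(\{\Delta>\eta\})<\infty$ for every $\eta>0$.
\end{corollary}

\begin{proof}
In the convergent case, use Corollary \ref{cor:rate} with $w=1_E$ and $\gamma=0$. In the divergent case, Theorem \ref{thm:hit} gives $H_j(E\cap2^{-j}D)\to1$. The second statement follows by taking $E=\{\Delta>\eta\}$ for rational $\eta$.
\end{proof}

\subsection{Functionals with bounded influence}

A square-integrable gradient was enough in Theorem \ref{thm:sob}. For a functional of the whole empirical distribution, even a Lipschitz condition in total variation is not. Let $\phi$ be a real functional on the probability measures of a measurable space, such that each $\phi(P_n)$ is measurable and
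\begin{equation}\label{eq:tv}
|\phi(Q)-\phi(Q')|\leq\|Q-Q'\|_{\rm TV}:=\sup_A|Q(A)-Q'(A)| .
\end{equation}
Assumptions \ref{a:obs}--\ref{a:lin} are not used here.

\begin{theorem}
If \eqref{eq:tv} holds and $\sqrt n\{\phi(P_n)-\phi(P)\}$ is bounded in probability, then
\[
\limsup_{\eps\to0}\frac{\eps^2N_\eps}{\log\eps^{-1}}\leq\frac12\qquad\text{almost surely.}
\]
For the uniform distribution on $[0,1]$ there is a $\phi$ satisfying \eqref{eq:tv} for which the ratio converges to $1/2$ almost surely, although $\phi(P_n)-\phi(P)$ equals a centred sample proportion with probability tending to one.
\end{theorem}

\begin{proof}
Let $V_n=\phi(P_n)-\phi(P)$. Changing one observation changes $V_n$ by at most $1/n$. The bounded differences inequality \citep{mcd} then gives
\[
P(|V_n-\E V_n|>x)\leq2e^{-2nx^2}.
\]
Together with tightness, this shows that $\E V_n=O(n^{-1/2})$. For $a>1/2$, the Borel--Cantelli lemma gives $|V_{j^2}-\E V_{j^2}|\leq\sqrt{a\log j}/j$ for all large $j$. For $j^2\leq n<(j+1)^2$ we have $|V_n-V_{j^2}|\leq(n-j^2)/n\leq2/j$. Hence $\limsup_nnV_n^2/\log n\leq1/4$ almost surely, which implies the upper bound.

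For the example, let $A_j$ be the set of points whose $(j+1)$th binary digit is one, and put $\beta_j(Q)=Q(A_j)-1/2$. Let $d_m(Q)$ be the total variation distance from $Q$ to the set of uniform distributions on $m$ distinct points. Then $d_m(P)=1$, and $d_m(P_n)=|n-m|/\max(n,m)$ almost surely. With $\lambda_j=(\log j)^{1/4}/j$, define
\[
\phi(Q)=\max\Big\{\beta_0(Q),\ \sup_{j\geq3}\min\Big(\beta_j(Q)-\lambda_j,\ \frac{\log j}j-d_{j^2}(Q)\Big)\Big\}.
\]
This functional satisfies \eqref{eq:tv}, and $\phi(P)=0$.

Let $n$ be large. If $|j-\sqrt n|>2\log n$, then
\[
\frac{\log j}j-d_{j^2}(P_n)\leq\frac{\log j}j-\frac{|j-\sqrt n|}{\max(j,\sqrt n)}\leq-\frac{\log n}{2\sqrt n}.
\]
To check the last step, use $(\log j)/j<0.4$ for $j\leq\sqrt n/2$, and $(\log j)/j\leq(\log n)/\sqrt n$ for $\sqrt n/2<j<\sqrt n$. For $j>\sqrt n$ the middle expression decreases in $j$, so it is enough to evaluate it at $\sqrt n+2\log n$. For each of the remaining $O(\log n)$ indices, Hoeffding's inequality gives
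\[
P(\beta_j(P_n)>\lambda_j/2)\leq\exp(-c\sqrt{\log n}).
\]
With probability tending to one, the supremum over $j$ is therefore at most $-c(\log n)^{1/4}/\sqrt n$. It follows that $\phi(P_n)=\beta_0(P_n)$ with probability tending to one.

Now fix $0<a'<a<1/2$. The events $G_j=\{\beta_j(P_{j^2})\geq\sqrt{a\log j}/j\}$ are independent, since they involve different digits. The normal approximation to binomial tails at $o(n^{1/6})$ standard deviations \citep[Section VII.6]{feller} gives $P(G_j)=j^{-2a+o(1)}$. The probability that no $G_j$ occurs with $J-J/\log J\leq j\leq J$ is thus at most $\exp(-J^c)$ for large $J$. So almost surely one of them occurs for every large $J$. On $G_j$,
\[
\phi(P_{j^2})\geq(1-o(1))\sqrt{a\log j}/j .
\]
With $J=[\eps^{-1}\sqrt{a'\log\eps^{-1}}]$, this exceeds $\eps$ when $\eps$ is small. Hence $N_\eps\geq(a'-o(1))\eps^{-2}\log\eps^{-1}$ almost surely, and we let $a'$ increase to $1/2$.
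\end{proof}

\end{document}
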